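# What Random Topological Masks Can See: A Loop Expansion for GRF Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological masking multiplies transformer attention by a power series of a weighted adjacency matrix. Graph random features (GRFs) estimate this mask in linear time using $n$ random walkers per node. We ask which graphs the resulting transformer can tell apart, and how the answer depends on $n$. With the exact mask it is no stronger than the Weisfeiler–Leman test, so any extra power comes from sampling error. We characterise this power exactly. The expected output of a smooth GRF transformer has an expansion in $1/n$. Under a mild non-degeneracy condition, two graphs agree through order $n^{-k}$ for all such transformers if and only if they have the same homomorphism counts from all graphs of *cycle rank* at most $k$. Almost every choice of weights in a large enough architecture attains this limit. The hierarchy is strict at every level, and it gives a sharp graph size at which a single forward pass detects each level.

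## 1 Introduction

A basic way to understand a graph architecture is to ask which inputs it can distinguish. Message passing is limited by the one-dimensional Weisfeiler–Leman test (1-WL), and so cannot tell a hexagon from two triangles (Xu et al., 2019; Morris et al., 2019). Deterministic remedies usually process pairs or tuples of nodes, which is expensive on large graphs.

**Expressivity of topological masking.** Reid et al. (2024) mask linear attention with $M_\alpha=\sum_t\alpha_tW^t$, where $W$ is a weighted adjacency matrix. They keep the cost linear in the number of nodes $N$ by estimating $M_\alpha$ with GRFs (Choromanski, 2023; Reid et al., 2023), and prove that the estimate concentrates as $n$ grows. They also argue that the model exceeds 1-WL, since graphs that 1-WL confuses still receive different masks.

**The role of the noise.** Different masks need not give different outputs, and we will see that the exact mask never exceeds 1-WL. The estimated mask does. A walker's sampling error can reach the same token along two routes, and the resulting correlation reveals a cycle. Better estimates therefore weaken the very signal that exceeds 1-WL. This raises our question: *which graph structure can a GRF transformer see, and how fast does it fade as walkers are added?*

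**Our contributions.** The answer is governed by one integer, $\kappa(G,H)$. It is the fewest independent cycles in a pattern whose homomorphism counts in $G$ and $H$ differ.

1. For every smooth GRF transformer, the expected outputs on $G$ and $H$ differ by $\mathcal O(n^{-\kappa})$, whatever the depth or walk length (Thm. 3.2).
2. For almost all weights of a large enough architecture, they differ by $\Theta(n^{-\kappa})$. This holds for symmetric and asymmetric GRFs, and whether or not heads share walks (Thm. 3.3).
3. Every exponent occurs, and the worst exponent on bounded-degree graphs is $\Theta(N)$ (Lemma 3.4).
4. Thresholding one forward pass separates $m$ copies of $G$ from $m$ copies of $H$ precisely when $m\gg n^{2\kappa-1}$ (Cor. 3.5).

To our knowledge, this is the first exact, order-by-order description of the expressivity that a graph network gains from sampling noise.

## 2 Preliminaries

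**Graphs and patterns.** Input graphs are finite and simple, have no isolated nodes, and carry node labels from a finite alphabet. Each label records the node's degree $d_v$. Graphs being compared have the same number of nodes $N$. Let $A$ be the adjacency matrix and $D$ the degree matrix, and put $P=D^{-1}A$ and $W=D^{-1/2}AD^{-1/2}$.

For a labelled simple graph $F$, let $\hom(F,G)$ count the maps from $F$ to $G$ that preserve edges and labels. The *cycle rank* of a graph or multigraph is
$$\beta(F)=\#\text{edges}-\#\text{nodes}+\#\text{components}.$$
Define
$$\kappa(G,H)=\min\{\beta(F):\hom(F,G)\neq\hom(F,H)\}.$$
Counts multiply over components, so the minimiser can be taken connected. We have $\kappa<\infty$ exactly when $G\not\cong H$ (Lovász, 1967). We have $\kappa=0$ exactly when 1-WL distinguishes the graphs (Dvořák, 2010; Dell et al., 2018).

**GRF masks.** Fix $\rho=1-p_{\rm halt}\in(0,1)$. An *ensemble* consists of $n$ independent simple random walks from every node. Before each step, a walk continues with probability $\rho$. Set
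$$(\widehat W_t)_{vu}=\rho^{-t}\sqrt{d_v/d_u}\cdot\frac1n\,\#\{\text{walks from }v\text{ that are at }u\text{ after }t\text{ steps}\}.\tag{1}$$
Then $\widehat W_0=I$ and $\mathbb E\widehat W_t=W^t$. The GRFs are the rows of $\widehat\Phi=\sum_{t=0}^Tf_t\widehat W_t$. The *symmetric* mask is $\widehat M=\widehat\Phi\widehat\Phi^\top$ and the *asymmetric* mask is $\widehat M=\widehat\Phi$. These are the masks of Algs. 1 and 2 of Reid et al. (2024).

**GRF transformers.** Tokens start as embeddings of the labels. Each head computes queries, keys and values token-wise, and returns
$$o_v=\frac{\sum_u\widehat M_{vu}\,\phi(\boldsymbol q_v)^\top\phi(\boldsymbol k_u)\,\boldsymbol x_u}{\eta+\sum_u\widehat M_{vu}\,\phi(\boldsymbol q_v)^\top\phi(\boldsymbol k_u)},\tag{2}$$
where $\eta\ge0$ is a fixed numerical stabiliser. Each masked head has its own $f$ and uses one of several independent ensembles, which heads may share in any pattern. An unmasked head uses the all-ones matrix $J$. Each layer ends with a token-wise map of the old token and the head outputs. The output $Y_n(G)$ is the mean over nodes of a final scalar. Weights do not depend on $n$.

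The *noiseless* network replaces every $\widehat W_t$ by $W^t$, so it uses exact masks. We call a network *smooth on $G$* if:

- its token-wise maps are $C^\infty$ near their noiseless arguments;
- its noiseless denominators are nonzero;
- its final node outputs are bounded uniformly over $n$ and the walks.

The first condition allows ReLU, provided no noiseless pre-activation is exactly zero.

**Remainder of manuscript.** Sec. 3 states the results and explains the mechanism. Sec. 4 works through examples. App. A contains the full proofs and App. B discusses earlier work.

## 3 Towards the exact expressivity of GRF masking

### 3.1 Exact masks see only trees

**Remark 3.1 (Exact masks are bounded by 1-WL).** *If 1-WL does not distinguish $G$ and $H$, every transformer with exact masks $M_\alpha$ gives them the same output.*

To see this, take the stable 1-WL colouring $c$ of $G\sqcup H$, and suppose tokens depend only on colour. The numerator and denominator of Eq. 2 then depend only on $c(v)$ and the numbers $(M_\alpha\mathbf 1_U)_v$, where $U$ runs over colour classes. The matrix $W$ preserves vectors that are constant on colour classes, so these numbers also depend only on $c(v)$. The same holds for unmasked heads, since the two graphs have equal colour histograms. Induction over the layers finishes the argument.

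### 3.2 Each factor of $1/n$ buys one cycle

**Theorem 3.2 (Loop expansion).** *For a GRF transformer that is smooth on $G$, there are numbers $b_j(G)$ such that, for every $k$,*
$$\mathbb EY_n(G)=b_0(G)+\frac{b_1(G)}n+\dots+\frac{b_k(G)}{n^k}+\mathcal O(n^{-k-1}).\tag{3}$$
*If it is also smooth on $H$, then $b_j(G)=b_j(H)$ for all $j<\kappa(G,H)$. In particular,*
$$|\mathbb EY_n(G)-\mathbb EY_n(H)|=\mathcal O\big(n^{-\kappa(G,H)}\big).$$

*Proof sketch.* Expand the output around the noiseless network. Every derivative is a sum over tree-shaped diagrams, with one marked edge for each occurrence of the noise. Taking expectations groups the marked edges that use the same walker. A group of $s$ edges costs a factor $n^{-(s-1)}$. Since a walker follows a single trajectory, the group also creates only $s-1$ cycles, however long the walk is. See Apps. A.1 and A.2. ∎

### 3.3 Generic weights attain the bound

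A converse needs one condition. If $\eta=0$ and all labels are equal, Eq. 2 averages identical values, so the output ignores the walks entirely. We therefore assume:

**(S)** Either $\eta>0$, or every connected component of $G$ and $H$ contains two different labels.

A *standard architecture* has affine query, key and value maps, $\phi=\exp$ entrywise, and coefficients $f_t>0$. Its heads are all symmetric or all asymmetric. Each layer adds a linear image of the head outputs to the token, then applies a residual MLP with one hidden layer. The activation is real-analytic and not a polynomial, for example tanh or GELU. The readout is linear. Such networks are smooth on every graph.

**Theorem 3.3 (Sharpness).** *Let $G\not\cong H$ satisfy (S), and put $\kappa=\kappa(G,H)$. Take any standard architecture whose depth, widths, heads per layer and walk length $T$ are large enough in terms of $G$ and $H$. Assign ensembles to heads in any way. Then, for Lebesgue-almost all weights, $b_\kappa(G)\ne b_\kappa(H)$, and hence*
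$$|\mathbb EY_n(G)-\mathbb EY_n(H)|=\Theta(n^{-\kappa}).$$

*Proof sketch.* We show that suitable heads have sampling errors with an invertible covariance, and that later layers can whiten these errors. Each white error field closes one cycle of a chosen pattern, while attention evaluates a spanning tree. This gives one network with $b_\kappa(G)\neq b_\kappa(H)$. Analyticity extends the conclusion to almost all weights. See App. A.3. ∎

Together, the theorems answer our question. **Under (S), the expected outputs on two graphs agree through order $n^{-k}$ for all smooth GRF transformers if and only if the graphs have equal homomorphism counts from all patterns of cycle rank at most $k$.**

### 3.4 The hierarchy and a single forward pass

**Lemma 3.4 (Range of the exponent).** *For every connected graph $L$ of minimum degree at least two, there is a pair $L_0,L_1$ satisfying (S) with $\kappa(L_0,L_1)=\beta(L)$. If $L$ is cubic, both graphs are 6-regular and $\kappa=N/8+1$. Conversely, non-isomorphic graphs of maximum degree $\Delta$ have $\kappa\le\Delta N/2$.*

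The pairs are Cai–Fürer–Immerman (CFI) graphs, and the proof is in App. A.4.

In practice, walks are often sampled once and frozen. The expectation is still observable on a large graph, because pooling averages out fluctuations while keeping the bias. Write $mG$ for $m$ disjoint copies of $G$.

**Corollary 3.5 (Single-pass threshold).** *In Thm. 3.3, suppose $\kappa\ge1$. For almost all weights there is $c>0$ with the following property. If $n\to\infty$ and $m/n^{2\kappa-1}\to\lambda\in[0,\infty]$, then*
$$\sup_{y}\big|\Pr(Y_n(mG)\le y)-\Pr(Y_n(mH)\le y)\big|\;\longrightarrow\;\Pr\big(|g|\le c\sqrt\lambda\big),$$
*where $g$ is standard normal.*

Thus the best threshold test is asymptotically useless for $m\ll n^{2\kappa-1}$ and asymptotically perfect for $m\gg n^{2\kappa-1}$. The proof is in App. A.5.

**Further comments on theoretical results.** Thm. 3.2 extends in three ways.

- *Losses.* An unmasked head can broadcast $Y_n$ to all tokens. The bound therefore also holds for $\mathbb E\,\ell(Y_n)$ with any smooth $\ell$.
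- *Softmax scores.* Replace $\exp$ by a polynomial with the same derivatives through order $2k$ at the finitely many noiseless logits. This leaves $b_0,\dots,b_k$ unchanged. The scores become finite sums of products of query and key functions, which is all the proof uses.
- *Graph size.* If all heads are masked and degrees are bounded, each node output depends on a ball of bounded radius. There are finitely many such labelled balls, so the constants in Eq. 3 do not grow with $N$.

### 3.5 Algorithm and intuitive picture

Alg. 1 summarises the network behind Thm. 3.3. Exact attention can follow the edges of a tree, but it cannot check whether two branches end at adjacent nodes. White noise supplies this check, because $\mathbb E[\xi_u(A\xi)_v]\approx A_{uv}/n$. Thm. 3.2 says that no smooth network can close cycles more cheaply.

> **Algorithm 1: Counting a pattern with mask noise**
>
> **Input:** a connected pattern $F$, split into a spanning tree and $k$ further edges $a_sa_s'$.
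>
> 1. *Extract* $k$ noise fields by subtracting the noiseless values from $k$ head outputs.
> 2. *Whiten* them to obtain $\xi^1,\dots,\xi^k$.
> 3. *Attach* the weight $\xi^s$ to $a_s$ and the weight $A\xi^s$ to $a_s'$.
> 4. *Evaluate* the weighted tree from leaves to root, and pool.
>
> **Output:** a scalar with mean $n^{-k}\hom(F,G)/N+\mathcal O(n^{-k-1})$.

## 4 Worked examples

**One head detects triangles.** Take a $d$-regular graph and one symmetric head with $f=(1,1)$, unit scores, unit values and $\eta>0$. From $o_v$ the network recovers $(\widehat M\mathbf 1)_v=\eta o_v/(1-o_v)$, whose noiseless value is 4. Let
$$Y_n=\frac1N\sum_v\big((\widehat M\mathbf 1)_v-4\big)^2.$$
Put $\Xi=\widehat W_1-W$ and $\gamma=\rho^{-1}-1$. To first order, the error in $\widehat M\mathbf 1$ is $2\Xi\mathbf 1+(I+W)\Xi^\top\mathbf 1$. Eq. 1 gives
$$n\operatorname{Cov}(\Xi\mathbf 1)=\gamma I,\qquad n\operatorname{Cov}(\Xi\mathbf 1,\Xi^\top\mathbf 1)=\gamma W,\qquad n\operatorname{Cov}(\Xi^\top\mathbf 1)=\rho^{-1}I-W^2.$$
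Taking the trace of the resulting covariance,
$$b_1=1+5\gamma\Big(1+\frac1d\Big)-\frac{2\operatorname{tr}W^3+\operatorname{tr}W^4}{N}.$$
For a hexagon and two triangles, $\operatorname{tr}W^4$ agrees, while $\operatorname{tr}W^3$ is $0$ and $3/2$ respectively. The gap is $\frac1{2n}+\mathcal O(n^{-2})$.

**Smoothness is needed.** Replace the square above by an absolute value, which places a kink exactly at the noiseless point. Both graphs are vertex-transitive and their limiting variances differ. By the central limit theorem the gap becomes $\Theta(n^{-1/2})$, although $\kappa=1$.

**Other pairs.** The table lists generic gaps for $\eta>0$. The last column shows whether the two-dimensional folklore WL test (2-FWL) succeeds. That test compares counts from patterns of treewidth at most two (Dvořák, 2010).

| Pair | Generic gap | 2-FWL separates? |
|---|---|---|
| Hexagon, two triangles | $n^{-1}$ | Yes |
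| $4\times4$ rook's graph, Shrikhande graph | $n^{-3}$ | No |
| CFI pair over a ladder with $r\ge2$ rungs | $n^{-(r-1)}$ | Yes |

The second pair consists of strongly regular graphs with equal parameters, so 2-FWL fails. Patterns of cycle rank at most two have no $K_4$ minor, and hence have treewidth at most two. Only the rook's graph contains $K_4$, so $\kappa=3$. The third pair is separated by the ladder itself, which has treewidth two. Thus order three already sees structure that 2-FWL misses, while no fixed order sees everything that 2-FWL does.

## 5 Conclusion

GRF transformers exceed 1-WL only through their sampling error, and each power of $1/n$ gives access to exactly one more independent cycle. The number of walkers therefore trades mask accuracy against the strength of this signal.

Our results concern fixed weights and independent walkers, and the architecture in Thm. 3.3 may depend on the pair of graphs. They make no claim about training, and we report no experiments. Natural next steps are to find the exponent at a prescribed depth and to treat coupled walkers.

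## A Proofs

### A.1 Diagrams

We work on $V=V(G)\sqcup V(H)$, with $J$ equal to the all-ones matrix on each of the two graphs and zero between them.

Let $\mathcal C\subset\mathbb R^V$ be the smallest subspace that contains the label indicators and is closed under entrywise products and multiplication by $A$. By construction, it is spanned by the homomorphism counts of rooted labelled trees. Being a unital algebra, it consists of the vectors constant on the classes of some partition. This is the coarsest equitable partition refining the labels, that is, the stable 1-WL colouring. So $\mathcal C$ is closed under all entrywise functions. If $\kappa(G,H)\ge1$, each class has the same size in both graphs, and $J\mathcal C\subset\mathcal C$.

Let $\mathcal A$ be the matrix algebra generated by $A$ and all $\operatorname{diag}(c)$ with $c\in\mathcal C$. It contains $I$, $P$ and $W$, is closed under transposition, and maps $\mathcal C$ into itself.

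A *diagram* is a connected multigraph $\Gamma$ with a vector $c_a\in\mathcal C$ at each vertex and a matrix $B_{aa'}$ on each oriented edge. Its value on $G$ is
$$\sum_{\varphi:V(\Gamma)\to V(G)}\ \prod_ac_a(\varphi(a))\prod_{aa'}(B_{aa'})_{\varphi(a)\varphi(a')}.$$
Leaving one or two *root* vertices unsummed gives a vector or a matrix on $V$. An edge is *solid* if its matrix lies in $\mathcal A\cup\{J\}$. A diagram is solid if all its edges are.

**Lemma A.1.** *(i) A solid diagram of cycle rank less than $\kappa(G,H)$ has the same value on $G$ and $H$. (ii) A solid tree with two roots and no $J$-edges gives a matrix in $\mathcal A$.*

*Proof.* (i) Delete the $J$-edges, which each contribute a factor of one. Expand every other edge into words $\operatorname{diag}(c_0)A\operatorname{diag}(c_1)\cdots A\operatorname{diag}(c_l)$, and every vector into rooted tree counts. The coefficients are the same for $G$ and $H$.

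In each term, edges are replaced by paths, or contracted when $l=0$, and trees are attached. None of these operations raises the cycle rank. Terms with a loop or conflicting labels vanish, and parallel edges can be merged because $A$ has entries in $\{0,1\}$. Each remaining term is $\hom(F,\cdot)$ with $\beta(F)<\kappa(G,H)$.

(ii) Sum out the branches that leave the path between the roots. Each gives a vector in $\mathcal C$. What remains is a product of elements of $\mathcal A$. ∎

Let $Z_n=(\widehat W_{e,t})_{e,t}$ collect the matrices in Eq. 1 over all ensembles $e$ and times $1\le t\le T$. It is the average of $n$ independent copies of a bounded random vector $X$, which uses one walker per node and ensemble. Write $\bar Z=\mathbb EX$. Each scalar computed at the nodes is a function $y(Z)\in\mathbb R^V$, which we call a *signal*, and we put $\bar y=y(\bar Z)$. Derivatives $\partial^ry$ are always taken at $\bar Z$.

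**Lemma A.2 (Derivatives are trees).** *Suppose that $\kappa(G,H)\ge1$ or that all heads are masked. Every signal of a network smooth on $G$ and $H$ has $\bar y\in\mathcal C$. Moreover, $\partial^ry[\Xi^1,\dots,\Xi^r]$ is a fixed finite sum of rooted tree diagrams. Each tree has exactly $r$ marked edges, and the $i$th carries one block $\Xi^i_{e,t}$. All other edges are solid, and $J$-edges arise only from unmasked heads.*

*Proof.* Each coordinate of the numerator in Eq. 2 has the form
$$\sum_l\phi(\boldsymbol q)_l\odot\widehat M\big(\phi(\boldsymbol k)_l\odot x\big),$$
and the denominator is similar. The network is therefore built from inputs in $\mathcal C$ by two operations: entrywise smooth maps, and multiplication by $Z_{e,t}$, $Z_{e,t}^\top$ or $J$. At $\bar Z$, both preserve $\mathcal C$. We treat derivatives by induction over these operations.

For $y=h(y_1,\dots,y_p)$, the chain rule gives a sum over partitions of the $r$ directions. Each term is the entrywise product of a partial derivative of $h$ at $(\bar y_1,\dots,\bar y_p)$ and, for each block, a derivative of some $y_i$. The first factor lies in $\mathcal C$. An entrywise product merges the roots of trees, which gives a tree.

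For multiplication, the product rule gives
$$\partial^r(Z_{e,t}y)=W^t\,\partial^ry+\sum_{i=1}^r\Xi^i_{e,t}\,\partial^{r-1}y\big[(\Xi^{i'})_{i'\ne i}\big].$$
Each term attaches a new root by one edge. The same holds for $Z_{e,t}^\top$ and $J$. ∎

**Lemma A.3 (Cumulants are trees).** *Fix ensembles $e_i$ and times $t_i$ for $i=1,\dots,s$. View the joint cumulant of the variables $(X_{e_i,t_i})_{v_iu_i}$ as a function of the $2s$ indices $v_i,u_i$. It is a linear combination of solid trees without $J$-edges whose vertices are exactly these indices.*

*Proof.* Different walkers are independent. So the cumulant vanishes unless the ensembles agree and $v_1=\dots=v_s=v$. We impose the latter condition with $s-1$ edges carrying $I$.

The cumulant is a linear combination, over partitions of $\{1,\dots,s\}$, of products of moments. Relabel one block so that its times are $t_1\le\dots\le t_l$, and put $t_0=0$ and $u_0=v$. The Markov property gives
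$$\mathbb E\prod_{i=1}^l(X_{e,t_i})_{vu_i}=\rho^{\,t_l-\sum_it_i}\prod_{i=1}^l\sqrt{d_v/d_{u_i}}\;\big(P^{\,t_i-t_{i-1}}\big)_{u_{i-1}u_i}.$$
This is a solid path from $v$ through $u_1,\dots,u_l$, with vertex weights in $\mathcal C$. The paths for all blocks, together with the identity edges, form a tree with $2s-1$ edges. ∎

We will also use the following consequence. Take two trees with one marked edge each, and contract these edges against the covariance of $X$. Two edges are replaced by three, and the two trees become connected. Hence:

**(T)** The covariance of two linearised signals $\partial y[X]$ and $\partial y'[X]$ is a linear combination of solid trees with two roots.

### A.2 Proof of Thm. 3.2

Write $Y_n=\mathcal Y(Z_n)$, and expand $\mathcal Y$ to degree $2k+1$ at $\bar Z$. Near $\bar Z$, smoothness bounds the remainder by a constant times $\|Z_n-\bar Z\|^{2k+2}$. The same bound holds away from $\bar Z$, since $Y_n$ and $Z_n$ are bounded. As $Z_n$ is a mean of bounded independent vectors, the expected remainder is $\mathcal O(n^{-k-1})$.

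Let $K_s$ be the $s$th cumulant tensor of $X$. For $s\geq2$, that of $Z_n-\bar Z$ is $n^{1-s}K_s$. The moment–cumulant formula gives
$$\mathbb E(Z_n-\bar Z)^{\otimes r}=\sum_\pi n^{-(r-|\pi|)}\bigotimes_{U\in\pi}K_{|U|},$$
where $\pi$ runs over partitions of $\{1,\dots,r\}$ with no singleton blocks. If $r-|\pi|=j$, then $r\le2j$. So Eq. 3 holds with $b_0=\mathcal Y(\bar Z)$ and
$$b_j=\sum_{r=j+1}^{2j}\frac1{r!}\sum_{\pi:\,|\pi|=r-j}\Big\langle\partial^r\mathcal Y,\ \bigotimes_{U\in\pi}K_{|U|}\Big\rangle.\tag{4}$$

If $\kappa(G,H)=0$, there is nothing more to prove. Otherwise Lemma A.2 applies, and $N\partial^r\mathcal Y$ is the same sum of tree diagrams on both graphs. For $r=0$, Lemma A.1(i) gives $b_0(G)=b_0(H)$.

For $j\geq1$, apply Lemma A.3 to each block $U$ in Eq. 4. It replaces $|U|$ marked edges by $2|U|-1$ solid edges that connect all their endpoints. The vertex set is unchanged and the diagram stays connected. Since it started as a tree, its cycle rank is now
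$$\sum_{U\in\pi}(|U|-1)=r-|\pi|=j.$$
Lemma A.1(i) gives $b_j(G)=b_j(H)$ whenever $j<\kappa(G,H)$. ∎

### A.3 Proof of Thm. 3.3

Put $k=\kappa(G,H)$, and choose a connected $F$ of cycle rank $k$ whose counts in $G$ and $H$ differ.

We first allow polynomial token updates and coefficients $f_0>0$, $f_t\ge0$. All heads are masked with the chosen type, with affine query, key and value maps and $\phi=\exp$. Such networks are smooth. Call their signals *computable*. Functions of the label are computable through the input embedding, and computable signals are closed under linear combinations and products.

**Step 1: applying matrices in $\mathcal A$.** Storing $\log d_v$ in the embedding, we can give a head the scores $\sqrt{d_u/d_v}$. We have $(W^t)_{vu}\sqrt{d_u/d_v}=(P^t)_{vu}$. So this head multiplies its values by a matrix, smooth in $Z$, whose noiseless value is
$$\alpha(P)/(\eta+\alpha(1)).$$
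Here $f(z)=\sum_tf_tz^t$, and $\alpha=f^2$ for symmetric heads while $\alpha=f$ for asymmetric heads. The identities
$$4P=4(I+P)^2-(I+2P)^2-3I,\qquad P=(I+P)-I$$
realise $P$ in the two cases, and hence $A=DP$.

By the definition of $\mathcal C$, each of its elements is the noiseless value of a computable signal. It follows that for each $B\in\mathcal A$ there is a smooth matrix function $\widetilde B(Z)$ with $\widetilde B(\bar Z)=B$, such that $\widetilde By$ is computable whenever $y$ is.

**Step 2: non-degenerate noise.** If $k=0$, skip to Step 4. For $s=1,\dots,k$, put $T_s=N+2s$. Take a head with unit scores and coefficients
$$f^s_0=T_s+1,\qquad f^s_1=\dots=f^s_{T_s}=1,$$
with all later coefficients zero. Since $\|W\|\le1$, the matrix $\Phi^s=f^s(W)$ is invertible. The noiseless mask $M^s$ is entrywise positive on each connected component.

Give this head scalar values $x^s$ that depend only on the label, and call its output $R^s$. We choose the values so that
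$$x^s_v\ne\bar R^s_v\quad\text{for every }v\in V.\tag{5}$$
This is possible because each $x^s_v-\bar R^s_v$ is a nonzero linear form in the values assigned to labels. Indeed, for the indicator of $v$'s own label, (S) gives $\bar R^s_v<1=x^s_v$. It suffices to avoid finitely many hyperplanes.

Let $C$ be the covariance matrix of $(\partial R^s[X])_{s\le k}$. By (T) and Lemma A.1(ii), its $k^2$ blocks lie in $\mathcal A$. We claim that $C$ is positive definite.

Take $z^1,\dots,z^k\in\mathbb R^V$, not all zero. For $u,v$ in the same component, define
$$S^s_{vu}=\frac{z^s_v\,(x^s_u-\bar R^s_v)}{\eta+(M^s\mathbf 1)_v},$$
and set all other entries to zero. Let $e(s)$ be the ensemble of head $s$. Differentiating Eq. 2 gives
$$\Lambda:=\sum_s(z^s)^\top\partial R^s[X]=\sum_s\sum_{t=1}^{T_s}\langle Q^s,X_{e(s),t}\rangle,$$
where $Q^s=(S^s+S^{s\top})\Phi^s$ for symmetric heads and $Q^s=S^s$ for asymmetric heads.

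Suppose $\Lambda$ is almost surely constant, and let $s$ be the largest index with $z^s\ne0$. Take $u,v$ in the same component. Padding a shortest path with back-and-forth steps gives a walk from $v$ to $u$ of length $t\in\{T_s-1,T_s\}$.

Compare two outcomes that differ only in the walker from $v$ in ensemble $e(s)$. In one, it follows this walk and halts. In the other, it halts one step earlier. Both outcomes have positive probability. Since $t>T_{s'}$ for all $s'<s$, their values of $\Lambda$ differ by exactly
$$\rho^{-t}\sqrt{d_v/d_u}\,Q^s_{vu}.$$
Thus $Q^s=0$. As $\Phi^s$ is invertible, $S^s$ has zero diagonal for either mask type. Eq. 5 now forces $z^s=0$, a contradiction. This proves the claim.

**Step 3: whitening.** We have $\bar R^s\in\mathcal C$, so Step 1 gives a computable $y^s$ with $\bar y^s=\bar R^s$. By Hermite interpolation, choose a polynomial $h$ with $h(a)=a$ and $h'(a)=0$ at every entry $a$ of every $\bar R^s$. Then $\chi^s=R^s-h(y^s)$ vanishes at $\bar Z$ and has $\partial\chi^s=\partial R^s$.

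The matrix $C^{-1/2}$ is a polynomial in $C$, so its blocks $B_{ss'}$ lie in $\mathcal A$. Set
$$\xi^s=\sum_{s'}\widetilde B_{ss'}\chi^{s'}.$$
These signals are computable and vanish at $\bar Z$. By the central limit theorem, the vectors $\sqrt n\,\partial\xi^s[Z_n-\bar Z]$ converge jointly to independent standard Gaussian vectors $g^s\in\mathbb R^V$. All moments converge, since $X$ is bounded.

**Step 4: closing the cycles.** Choose a rooted spanning tree of $F$, and let $a_1a_1',\dots,a_ka_k'$ be the remaining edges. Give each vertex of $F$ the indicator of its label as a weight. For each $s$, multiply the weight of $a_s$ by $\xi^s$ and the weight of $a_s'$ by $\widetilde A\xi^s$.

Working from the leaves, let the signal of a vertex be its weight times the entrywise product of $\widetilde Ay$ over the signals $y$ of its children. Pooling the root signal gives
$$\mathcal Y=\frac1N\sum_\varphi\ \prod_{aa'\text{ in the tree}}\widetilde A_{\varphi(a)\varphi(a')}\ \prod_{s=1}^k\xi^s_{\varphi(a_s)}\,(\widetilde A\xi^s)_{\varphi(a_s')},$$
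where $\varphi$ runs over label-preserving maps into the input graph.

The last $2k$ factors vanish at $\bar Z$. Replacing $\widetilde A$ by $A$ and each $\xi^s$ by its linearisation therefore changes $\mathcal Y$ by $\mathcal O(\|Z-\bar Z\|^{2k+1})$. This error has expectation $\mathcal O(n^{-k-1/2})$. The $g^s$ are independent and $\mathbb E[g^s_u(Ag^s)_v]=A_{uv}$, so
$$n^k\,\mathbb EY_n(G)\longrightarrow\hom(F,G)/N,$$
and likewise for $H$. By Eq. 3, this network has $b_0=\dots=b_{k-1}=0$ and $b_k(G)\ne b_k(H)$.

**Step 5: generic weights.** The construction depends on the ensemble assignment only through which of the $k$ noise heads share walks. There are finitely many cases, so one size suffices for all assignments.

The network fits into any large enough residual architecture. Head outputs are written into spare coordinates, and a polynomial residual branch performs the update and clears them. Surplus heads and layers get zero output weights.

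By Eq. 4, $b_k$ depends only on derivatives of $\mathcal Y$ of order at most $2k$ at $\bar Z$. It is therefore continuous in the coefficients $f_t$. It is also continuous in the residual branches, in the $C^{2k}$ norm on a ball containing their noiseless arguments in its interior.

For a smooth non-polynomial activation, MLPs with one hidden layer approximate every smooth function, together with any finite number of its derivatives, uniformly on compact sets (Pinkus, 1999, Thm. 4.1). Replace each polynomial branch by a close enough MLP, and perturb the zero coefficients $f_t$ to be positive. This gives a standard network with $b_k(G)\ne b_k(H)$.

For a standard architecture, Eq. 4 shows that $b_k(G)-b_k(H)$ is real-analytic on the connected open set of weights. It is not identically zero, so its zero set has measure zero. ∎

### A.4 Proof of Lemma 3.4

We use the CFI construction (Cai et al., 1992) in the form of Roberson (2022). Fix $\tau:V(L)\to\mathbb F_2$. Create a node $(w,x)$, labelled $w$, for each $w\in V(L)$ and each assignment $x$ of bits to the edges at $w$ with sum $\tau(w)$. Join $(w,x)$ to $(w',x')$ if $e=ww'$ is an edge of $L$ and $x_e=x_e'$.

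Let $L_0$ use $\tau=0$, and let $L_1$ use the indicator of one node $w_0$. A node labelled $w$ has $2^{d_{w'}-2}$ neighbours labelled $w'$ for each $w'\sim w$. So labels determine degrees and (S) holds. For cubic $L$, both graphs are 6-regular with $N=4|V(L)|$, and $\beta(L)=N/8+1$.

Let $F$ be a pattern. Both counts are zero unless its labelling $\psi$ is a homomorphism to $L$. In that case, they count the solutions over $\mathbb F_2$ of
$$\sum_{e\ni\psi(a)}x_{a,e}=\tau(\psi(a))\quad(a\in V(F)),\qquad x_{a,e}+x_{a',e}=0\quad(aa'\in E(F),\ e=\psi(aa')).$$
The system for $L_0$ is homogeneous. So the counts differ exactly when the system for $L_1$ is inconsistent. For $F=L$, summing all the equations gives $0=1$. Hence $\kappa\le\beta(L)$.

Conversely, suppose the system is inconsistent. Then the equations of some node set $O$ and edge set $S$ sum to $0=1$. Let $S_e$ consist of the edges of $S$ that $\psi$ maps to $e$. The right-hand sides show that $|O\cap\psi^{-1}(w_0)|$ is odd. Cancellation of $x_{a,e}$ shows that
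$$\deg_{S_e}(a)\equiv\mathbf 1_O(a)\pmod2\quad\text{for all }e\ni\psi(a).\tag{6}$$
Summing Eq. 6 over a fibre gives $|S_e|\equiv|O\cap\psi^{-1}(w)|$ for both endpoints $w$ of $e$. Since $L$ is connected, every $|S_e|$ is odd, and so every $S_e$ is nonempty.

Now take an edge set $E'\subset E(L)$ in which all degrees are even. By Eq. 6, all degrees in $\bigcup_{e\in E'}S_e$ are also even. The sets $S_e$ are disjoint and nonempty, so this is an injective linear map from the cycle space of $L$ to that of $F$. The dimensions of these spaces are the cycle ranks. Hence $\beta(F)\ge\beta(L)$, and $\kappa=\beta(L)$.

For the last claim, let $G\not\cong H$ with $|E(G)|\ge|E(H)|$. There is an injective homomorphism from $G$ to itself but none from $G$ to $H$. Möbius inversion writes injective counts as a fixed linear combination of homomorphism counts from quotients of $G$. Some quotient therefore separates the graphs, and its cycle rank is at most $|E(G)|\le\Delta N/2$. ∎

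### A.5 Proof of Cor. 3.5

Let $\sigma^2=\operatorname{Var}(\partial\mathcal Y[X])$. By (T) and Lemma A.1(i), it is the same for $G$ and $H$. It is analytic in the weights. It is not identically zero, because pooling the signal $\xi^1$ from Step 3 gives $\sigma^2=1/N$, and Step 5 applies to this network too. So, for almost all weights,
$$\sigma>0\qquad\text{and}\qquad\delta:=b_\kappa(G)-b_\kappa(H)\ne0.$$

The variable $U_n=\sqrt n\,(Y_n(G)-\mathbb EY_n(G))$ differs from $\sqrt n\,\partial\mathcal Y[Z_n-\bar Z]$ by $\mathcal O(n^{-1/2})$ in $L^2$. It therefore converges to $\mathcal N(0,\sigma^2)$ in the Wasserstein distance $\mathcal W_2$.

Couple $m$ independent copies of $U_n$ optimally to independent Gaussians. The coupling errors are independent and centred, so their sum divided by $\sqrt m$ has the same $L^2$ norm as a single error. All heads are masked, so $Y_n(mG)$ is the mean of $m$ independent copies of $Y_n(G)$. For every sequence $m=m(n)$, it follows that
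$$\sqrt{mn}\,\big(Y_n(mG)-\mathbb EY_n(G)\big)\Rightarrow\mathcal N(0,\sigma^2),$$
and likewise for $H$. The distribution functions converge uniformly because the limit is continuous.

On this scale, the two centres differ by $(\delta+o(1))\sqrt{m/n^{2\kappa-1}}$. Two normal distribution functions with variance $\sigma^2$ and means at distance $a$ differ by at most $\Pr(|g|\le a/(2\sigma))$, with equality at the midpoint. The claim follows with $c=|\delta|/(2\sigma)$. ∎

## B Extended discussion on related work

1. **GRFs and topological masks** (Choromanski, 2023; Reid et al., 2023, 2024; Choromanski et al., 2025). This work analyses the bias, variance and concentration of kernel estimates. We study how the error passes through a nonlinear network. The claim of Reid et al. (2024) that GRF transformers exceed 1-WL is true under (S) at large finite $n$, but fails for the mask being estimated. This does not affect their running-time or empirical results.

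2. **Spectral filters and relative position encodings.** Wang and Zhang (2022) bound linear polynomial filters by 1-WL, and Remark 3.1 extends that observation to masked attention. Transformers that apply learned nonlinear functions to individual entries of a graph matrix can exceed 1-WL (Black et al., 2024). In Eq. 2, the mask enters both sums linearly.

3. **Deliberately injected randomness.** Random node features and dropout exceed 1-WL, and random features give universality at a fixed graph size (Sato et al., 2021; Abboud et al., 2021; Papp et al., 2021). Nerem et al. (2026) prove strict hierarchies in the numbers of random colours and trials, and incomparability with higher-order WL. We study noise that shrinks with $n$, and determine the exact decay exponent for every pair satisfying (S).

4. **Counting with random probes.** Correlating a random vector with its propagated copy goes back to Hutchinson (1990). Kanatsoulis and Ribeiro (2024) and Peltonen et al. (2026) use this to count cycles and other substructures, and Step 4 of App. A.3 uses the same idea. The new ingredients are extracting probes from normalised attention and proving that their cost in powers of $n$ is optimal.

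5. **Homomorphism expressivity.** Dvořák (2010) and Dell et al. (2018) characterise the WL hierarchy by treewidth, and Zhang et al. (2024) give analogous descriptions of deterministic architectures. The parity certificate in App. A.4 is Roberson's (2022) weak oddomorphism. Neuen and Seppelt (2026) use it to separate many other pattern classes, including those of bounded feedback vertex number. Lemma 3.4 is a short application of this method to cycle rank.

6. **Analytic tools.** Cumulant expansions of smooth statistics are classical (McCullagh, 1987). Ordering diagrams by their loops comes from perturbation theory in physics, and Dyer and Gur-Ari (2020) use diagrams to expand neural networks in inverse width. Amir et al. (2023) use analyticity to pass from one separating network to generic weights, as we do in Step 5.
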